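\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\fl}[1]{\mathit{#1}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\poss}[1]{\langle #1\rangle}

\title{Metatheory of first-order actions:\\
a dichotomy for universal laws\\ under guarded dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action theory is modular when all its static consequences follow from its
static laws. Herzig and Varzinczak studied this criterion for propositional
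theories. We study it for first-order theories whose set of objects is not
fixed. Action laws are universal and function-free, and effects may be both
indirect and indeterminate. Static laws are guarded dependencies, a class that
contains all propositional laws, keys, functional dependencies and mutual
exclusions. Such laws define partial functions on the objects, although they
mention none. For a finite set $\St$ of them we prove three properties
equivalent: these functions generate boundedly many objects from any given
number of objects; modularity is decidable for the action theories with static
laws $\St$; every modular such theory has first-order successor state axioms
that select a permitted outcome, using a linear order on the objects. When these
properties fail, as they do for the single law that a block is on at most one
thing, modularity is $\Pi^0_1$-complete.
\end{abstract}

\tableofcontents

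\section{Introduction}

A description of a dynamic domain has static laws, which say what states are
possible, and action laws, which say when actions can be executed and what they
do. The action laws may exclude states that the static laws allow. Herzig and
Varzinczak~\cite{HV} call the resulting constraints \emph{implicit static
laws}. They argue that these reveal design errors which a consistency check
misses, and they give an algorithm that looks for them in propositional
theories. We call a theory without such laws \emph{modular}.

Most domain descriptions, however, are written with variables and are meant for
any number of objects. The classical result in that setting is due to Pirri and
Reiter~\cite{PR}: successor state axioms put no constraint on the initial
state. It does not cover static laws that produce indirect effects. Two
questions therefore arise.
\begin{enumerate}
\item Can modularity be checked once, for all sets of objects?
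\item Is there a converse to the result of Pirri and Reiter? That is, can the
effects of a modular theory always be brought about by successor state axioms?
\end{enumerate}
The conclusion of~\cite{HV} suggests that first-order checks become feasible
when function symbols are banned. This is so if the objects are listed in
advance, since the theory is then propositional. We show that it fails
otherwise. A law such as $\fl{on}(z,x)\wedge\fl{on}(z,y)\to x=y$ contains no
function symbol, but it defines a function, and this one law makes modularity
undecidable.

Our main result, Theorem~\ref{main}, says that such \emph{hidden functions} are
the only obstacle, for universal action laws and for the static laws that we
call guarded dependencies. If the hidden functions of the static laws generate
only boundedly many objects from any given number of objects, both questions
have a positive answer for all action laws. Otherwise both have a negative
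answer. The successor state axioms that we obtain use a linear order on the
objects. They select one of the outcomes that the theory permits, and need not
minimize change.

Sections~\ref{prelim} and~\ref{postulates} fix the language and the postulates.
Section~\ref{hidden} introduces hidden functions and states the dichotomy. Its
positive half is proved in Section~\ref{static} and extended to inexecutability
laws in Section~\ref{inexec}. Its negative half is the subject of
Section~\ref{unbounded}. Earlier work is discussed in Section~\ref{related}.
The two longest proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{First-order dynamic logic}

A vocabulary has finitely many \emph{fluents}, which are relation symbols, and
finitely many \emph{actions}. Each has an arity, possibly $0$. Equality is
available, and there are no constants or function symbols. A \emph{state} is a
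structure for the fluents, with a nonempty domain that may be infinite. We use
the same letter for a state and its domain, and write $M|X$ for the
substructure induced on $X$. An embedding is an injection that preserves all
relations and their complements, including the relations of arity $0$.

A \emph{model} consists of a domain, a nonempty set of worlds labelled by states
on that domain, and an accessibility relation for each ground action $a(\bar
c)$. The operators $[a(\bar x)]$ and $\poss{a(\bar x)}$ have their usual
meaning. As in~\cite{HV}, consequence is global: laws hold at every world.
Free variables of laws are universally quantified.

\subsection{Describing action theories}

\begin{definition}
A \emph{condition} is a quantifier-free formula that either has at most one
variable, or has the form $p(\bar z)\wedge\delta$, where $p$ is a fluent and all
variables of $\delta$ occur in $\bar z$. A \emph{guarded dependency} is a law
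\[
\gamma_1\wedge\dots\wedge\gamma_n\to\bot
\qquad\text{or}\qquad
\gamma_1\wedge\dots\wedge\gamma_n\to x=y,
\]
where the $\gamma_i$ are conditions and $x,y$ are distinct variables occurring
in them. The set of the $\gamma_i$ is its \emph{body}. A \emph{match} of a set
of conditions in a state is an assignment to its variables that makes them all
true.
\end{definition}

Each condition is guarded separately, and the body may have any shape. Thus
keys, functional dependencies, equality-generating dependencies and mutual
exclusions are included. So is every propositional law $\chi$, written
$\neg\chi\to\bot$. So are $\fl{walking}(x)\to\fl{alive}(x)$ and
$\fl{met}(x,y)\to\fl{pecks}(x,y)\vee\fl{pecks}(y,x)$, whose negations are
conditions. Transitivity is not of this form.

\begin{definition}
Let $\St$ be a finite set of guarded dependencies, the \emph{static laws}. An
\emph{action theory over $\St$} is a tuple
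$\Th=\langle\St,\mathcal E,\mathcal X,\mathcal I\rangle$ with finite sets of
\begin{itemize}
\item \emph{effect laws} $\varphi(\bar x,\bar y)\to[a(\bar x)]\psi(\bar x,\bar y)$
in $\mathcal E$,
\item \emph{executability laws} $\varphi(\bar x)\to\poss{a(\bar x)}\top$ in
$\mathcal X$,
\item \emph{inexecutability laws} $\varphi(\bar x)\to[a(\bar x)]\bot$ in
$\mathcal I$.
\end{itemize}
Here $\varphi$ and $\psi$ are arbitrary quantifier-free formulas without modal
operators. They may use fluents that do not occur in $\St$.
\end{definition}

We write $\Pre_a(\bar x)$ for the disjunction of the antecedents of the
executability laws for $a$, and $\Imp_a(\bar x)$ for that of its inexecutability
laws. A state is \emph{legal} if it satisfies $\St$. A ground action $a(\bar c)$
is \emph{enabled} in a state that satisfies $\Pre_a(\bar c)$.

\subsection{The frame and ramification problems}

The dependence relation of~\cite{HV} needs no separate treatment. To say that
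$a$ cannot make the literal $l$ true is to state the effect law $\neg l(\bar
y)\to[a(\bar x)]\neg l(\bar y)$. Such frame axioms may also depend on the
context and on the parameters. Indirect effects arise because the outcome of an
action has to be legal.

\begin{definition}
A \emph{successor} of a legal state $M$ for $a(\bar c)$ is a legal state $M'$ on
the same domain such that $M\models\varphi(\bar c,\bar d)$ implies
$M'\models\psi(\bar c,\bar d)$, for all $\bar d$ and all laws
$\varphi\to[a(\bar x)]\psi$ in $\mathcal E\cup\mathcal I$.
\end{definition}

All laws are universal. Hence, if $M'$ is a successor of $M$ for $a(\bar c)$ and
$X$ is a nonempty set containing $\bar c$, then $M'|X$ is a successor of $M|X$.

An \emph{ordered state} is a state together with a linear order $<$ on its
domain.

\begin{definition}
A \emph{closed form} for $\Th$ consists of a first-order formula
$\Delta_{a,p}(\bar x,\bar y)$ over the fluents and $<$, for each action $a$ and
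fluent $p$, with the following property. Whenever $a(\bar c)$ is enabled in an
ordered legal state $M$, interpreting each $p$ by
$\{\bar d: M\models\Delta_{a,p}(\bar c,\bar d)\}$ gives a successor of $M$ for
$a(\bar c)$.
\end{definition}

In the Situation Calculus~\cite{Reiter} a closed form is a basic action theory,
with $<$ rigid and with the axioms
\begin{align*}
\fl{Poss}(a(\bar x),s)&\leftrightarrow\Pre_a(\bar x)[s],\\
p(\bar y,\fl{do}(\alpha,s))&\leftrightarrow
\textstyle\bigvee_a\exists\bar x\,
(\alpha=a(\bar x)\wedge\Delta_{a,p}(\bar x,\bar y)[s]).
\end{align*}
If its initial state is legal, then its executable situations obey all laws of
$\Th$. The static laws need not be stated for any other situation.

\begin{example}
Two turkeys that have met settle which one pecks the other:
\[
\fl{met}(x,y)\to\fl{pecks}(x,y)\vee\fl{pecks}(y,x),\qquad
\fl{pecks}(x,y)\wedge\fl{pecks}(y,x)\to\bot .
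\]
The action $\fl{gather}$ is always executable, makes no atom false, and obeys
$x\neq y\to[\fl{gather}]\fl{met}(x,y)$. Its effect on $\fl{pecks}$ is indirect
and indeterminate. A closed form defines $\fl{met}$ by $x\neq y$ and
$\fl{pecks}$ by $\fl{pecks}(x,y)\vee(x<y\wedge\neg\fl{pecks}(y,x))$. The order
is needed: a state with two turkeys and no true atom is symmetric, and none of
its successors is.
\end{example}

\section{Postulates}\label{postulates}

We use the two main postulates of~\cite{HV}, in their versions for whole
theories. Here $\chi$ and $\varphi$ range over all first-order formulas without
modal operators.
\begin{itemize}
\item[] \textbf{PS} (no implicit static laws): if $\Th\models\chi$, then
$\St\models\chi$.
\item[] \textbf{PI} (no implicit inexecutability laws): if
$\Th\models\varphi(\bar x)\to[a(\bar x)]\bot$, then
$\St,\mathcal I\models\varphi(\bar x)\to[a(\bar x)]\bot$.
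\end{itemize}
We call $\Th$ \emph{modular} if it satisfies \textbf{PS}. Some restriction on
action laws is necessary if modularity is to be decidable. With $\St=\emptyset$
and an arbitrary sentence $\chi$, the laws $\poss a\top$ and $\neg\chi\to[a]\bot$
would be modular exactly when $\chi$ is valid.

The big model theorem of~\cite{HV} takes the following form.

\begin{lemma}\label{big}
$\Th$ is modular if and only if every finite legal state has a successor for
every enabled ground action. In that case the same holds of every legal state.
\end{lemma}

\begin{proof}
($\Rightarrow$) Suppose that a finite legal state $M$ has no successor for an
enabled ground action. No world of a model of $\Th$ contains a copy of $M$,
since the action would be enabled there, and an accessible world would restrict
to a successor of the copy. So $\Th$ entails the sentence $\chi_M$ saying that
no substructure is isomorphic to $M$. But $M$ satisfies $\St$ and falsifies
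$\chi_M$.

($\Leftarrow$) The requirements on a successor of an arbitrary legal state are
propositional formulas in the ground atoms of the successor. Finitely many of
them involve only a finite substate, so by compactness a successor exists for
every enabled action. Therefore the legal states on a given domain, if there are
any, form a model of $\Th$ with the successor relations. This is the \emph{big
model} on that domain. A static consequence of $\Th$ thus holds in every legal
state.
\end{proof}

In particular, a theory with a closed form is modular.

\section{Hidden functions}\label{hidden}

\begin{definition}
Consider a law of $\St$ with head $x=y$. A \emph{cut} of it is a partition of
its body into $\Gamma_1$ and $\Gamma_2$ such that $y$ does not occur in
$\Gamma_1$ and $x$ does not occur in $\Gamma_2$. Let $\bar v$ list the variables
that occur in both parts; the list may be empty. The \emph{hidden function} of
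the cut in a legal state is the partial function given by
\[
f(h(\bar v))=h(x)\qquad\text{for every match $h$ of the body.}
\]
\end{definition}

This is well defined. If two matches $h,h'$ agree on $\bar v$, then using $h$ on
$\Gamma_1$ and $h'$ on $\Gamma_2$ gives a third match, and so
$h(x)=h'(y)=h'(x)$.

A subset of a legal state $M$ is \emph{closed} if it is closed under all hidden
functions. The least closed superset of $X$ is written $\cl_M(X)$ or $\cl(X)$.
Note that $\cl(\emptyset)$ may be nonempty.

\begin{definition}
$\St$ is \emph{bounded} if for every $n$ there is a number $b(n)$ such that
$|\cl_M(X)|\leq b(n)$ for all legal states $M$ and all $X\subseteq M$ with
$|X|\leq n$.
\end{definition}

This bounds neither the number of objects nor the extensions of the fluents.

\begin{example}\label{examples}
If no law has an equality as head, there are no hidden functions and $\St$ is
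bounded. The law
\[
\fl{teaches}(u,x)\wedge\fl{attends}(v,x)\wedge
\fl{teaches}(u,y)\wedge\fl{attends}(v,y)\to x=y
\]
hides the function that gives the common course of a lecturer and a student. It
is bounded in the presence of typing laws that keep courses apart from lecturers
and students. More generally, $\St$ is bounded if it divides the objects into
finitely many ranked sorts and every hidden function returns values of higher
rank than its arguments.

The law $\fl{on}(z,x)\wedge\fl{on}(z,y)\to x=y$ alone is unbounded, because the
top of a tower generates the tower. Adding
$\fl{on}(x_0,x_1)\wedge\dots\wedge\fl{on}(x_{k-1},x_k)\to\bot$, for any $k\geq1$,
makes it bounded.
\end{example}

\begin{theorem}[Dichotomy]\label{main}
For a finite set $\St$ of guarded dependencies the following are equivalent.
\begin{enumerate}
\item $\St$ is bounded.
\item Every modular action theory over $\St$ has a closed form.
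\item It is decidable whether an action theory over $\St$ is modular.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{closed} gives $1\Rightarrow2$, Theorem~\ref{algo} gives
$2\Rightarrow3$, and Theorem~\ref{negative} gives $3\Rightarrow1$.
\end{proof}

\section{No implicit static laws}\label{static}

The propositional algorithm of~\cite{HV} aims at a finite description of all
implicit static laws. Here there may be none, even for $\St=\emptyset$.

\begin{example}
Let $\fl{split}$ be always executable, leave $\fl{rival}$ unchanged, and obey
\[
\fl{rival}(x,y)\to[\fl{split}](\fl{left}(x)\leftrightarrow\neg\fl{left}(y)).
\]
The static consequences are axiomatized by the sentences that exclude odd cycles
of rivals. No finite set of these implies the others, so by compactness there is
no finite axiomatization.
\end{example}

We look instead for a finite certificate of modularity. A closed form is such a
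certificate. To construct one, we show that the new value of a fluent can be
made to depend on a bounded amount of information about its arguments and the
parameters of the action.

\subsection{Types}

A \emph{piece} is a formula $\exists\bar w\bigwedge\Gamma$, where $\Gamma$ is a
subset of the body of a static law and $\bar w$ lists some of its variables. Let
$M^+$ be the expansion of $M$ by the finitely many relations that the pieces
define. An embedding of $M^+$ into $N^+$ is called a \emph{strong embedding} of
$M$ into $N$. We allow $X=\emptyset$ in $M^+|X$, which then records only the
relations of arity~$0$.

\begin{lemma}\label{commute}
Let $M,N$ be legal, let $X$ be closed in $M$, and let $j$ embed $M^+|X$ into
$N^+$. Then $j(\cl_M(Y))=\cl_N(j(Y))$ for all $Y\subseteq X$.
\end{lemma}

\begin{proof}
The domain and the graph of a hidden function $f$ are defined by pieces. So for
$\bar u$ in $X$, the value $f(j\bar u)$ is defined in $N$ exactly when $f(\bar
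u)$ is defined in $M$, and then $f(j\bar u)=j(f(\bar u))$.
\end{proof}

\begin{lemma}[Amalgamation]\label{amalgam}
Let $M_1,M_2$ be legal states such that $X=M_1\cap M_2$ is closed in both and
$M_1^+|X=M_2^+|X$. Let $M$ be their union, with each fluent interpreted by the
union of its two interpretations. Then $M$ is legal and both inclusions are
strong embeddings.
\end{lemma}

\begin{proof}
Both $M_i$ are induced substates of $M$. Let $h$ be a match in $M$ of a subset
$\Gamma$ of a body. Since conditions are guarded, the values of the variables of
each one lie all in $M_1$ or all in $M_2$. Let $\Gamma_2$ consist of the
conditions whose values are not all in $M_1$. Then $h$ matches $\Gamma_2$ in
$M_2$. Quantify those variables of $\Gamma_2$ whose values are outside $M_1$.
The resulting piece holds in $M_2$ of a tuple from $X$, hence it holds in $M_1$.
Taking witnesses there gives a match $h_1$ of $\Gamma$ in $M_1$ that agrees with
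$h$ wherever $h$ has its value in $M_1$. Symmetrically we get a match $h_2$ in
$M_2$. So the inclusions are strong, and the laws with head $\bot$ hold in $M$.

Suppose that $\Gamma$ is the body of a law with head $x=y$ and that $h(x)\neq
h(y)$. Because of $h_1$ and $h_2$, these values do not lie in the same $M_i$.
Say $h(x)\in M_1\setminus X$ and $h(y)\in M_2\setminus X$. Then
$(\Gamma\setminus\Gamma_2,\Gamma_2)$ is a cut whose shared variables have values
in $X$. The match $h_1$ shows that $h(x)\in\cl_{M_1}(X)=X$, a contradiction.
\end{proof}

\begin{definition}
The \emph{type} $\tp(\bar u)$ of a tuple in an ordered legal state $M$ is the
isomorphism class of $(M^+|\cl(\bar u),<,\bar u)$. The \emph{base type} of $M$
is the type of the empty tuple.
\end{definition}

By Lemma~\ref{commute}, order-preserving strong embeddings preserve types, and
the type of any tuple determines the base type.

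\begin{lemma}\label{ramsey}
Let $B$ be a finite ordered legal state, let $t$ be the type of a nonempty tuple
of $B$, and let $q\geq1$. There is a finite ordered legal state $C$ with the
following property. For every colouring of the tuples of type $t$ in $C$ with
$q$ colours, some order-preserving strong embedding of $B$ into $C$ sends all
tuples of type $t$ to tuples of the same colour.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Finding a closed form}

\begin{theorem}\label{closed}
If $\St$ is bounded, every modular action theory over $\St$ has a closed form.
\end{theorem}

\begin{proof}
Fix an action $a$, of arity $r$. Since $\St$ is bounded, there are finitely many
types of tuples of each length. Each is first-order definable. Indeed, by
Lemma~\ref{commute}, a tuple has type $t$ exactly when the finite structure that
represents $t$ embeds into $(M^+,<)$ with its marked tuple going to the given
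one.

A \emph{table} $\theta$ assigns to each fluent $p$, of arity $m$ say, a set
$\theta_p$ of types of $(r+m)$-tuples. There are finitely many tables. For an
ordered legal state $M$ and an $r$-tuple $\bar c$, let $M^\theta_{\bar c}$ be
the state in which $p(\bar d)$ holds exactly when $\tp(\bar c\bar
d)\in\theta_p$. The table \emph{fails} on $M$ if, for some enabled $a(\bar c)$,
the state $M^\theta_{\bar c}$ is not a successor. It is enough to find a table
that never fails. We make three observations.

(i) \emph{If $\theta$ fails on $B$, and $B$ has an order-preserving strong
embedding into $M$, then $\theta$ fails on $M$.} This holds because types are
preserved and successors restrict to successors.

(ii) \emph{If $\theta$ fails on $M$, it fails on a finite state with the same
base type.} Take a finite nonempty closed set $X$ that contains $\bar c$ and the
objects of a violated instance of a law. Add witnesses for all instances of
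pieces that hold of tuples from $X$, and let $N$ be the resulting finite
substate. Then $N^+|X=M^+|X$. By Lemma~\ref{commute}, tuples from $X$ have the
same types in $N$ as in $M$, so the violation remains.

(iii) \emph{For every finite ordered legal state $B$, some table does not fail
on $B$.} List the types of the nonempty tuples of $B$ of length $r+m$, where $m$
ranges over the arities of the fluents. Apply Lemma~\ref{ramsey} to these types
in turn, each time to the state last obtained, with sets of fluents as colours.
Let $C$ be the final state. By Lemma~\ref{big} we can choose a successor
$C_{\bar c}$ of $C$ for each enabled $a(\bar c)$. Colour $\bar c\bar d$ by the
set of fluents true of $\bar d$ in $C_{\bar c}$, or by $\emptyset$ if $a(\bar
c)$ is not enabled.

Composing the embeddings given by the lemma, we get an order-preserving strong
embedding $e\colon B\to C$ such that the colour of $e(\bar c\bar d)$ depends
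only on $\tp(\bar c\bar d)$. For the empty tuple this is trivial. Let $\theta_p$
consist of the types whose colour contains $p$. For each enabled $a(\bar c)$,
the map $e$ carries $B^\theta_{\bar c}$ onto the restriction of $C_{e(\bar c)}$
to $e(B)$. So $B^\theta_{\bar c}$ is a successor, which proves (iii).

Now fix a base type, and suppose that every table fails on some state of that
base type. By (ii) we can choose a finite such state for each table. Glue these
states along $\cl(\emptyset)$ by repeated use of Lemma~\ref{amalgam}, and extend
their orders, which agree on the common part, to a linear order. By (i) every
table fails on the result, contradicting (iii).

So each base type has a table that fails on no state of that base type. Since
the type of a tuple determines the base type, these tables combine into one that
never fails.
\end{proof}

\subsection{Checking the postulate}

Let $\Delta$ be a candidate for a closed form. Write $\psi[\Delta_a]$ for the
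result of replacing each atom $p(\bar z)$ in $\psi$ by $\Delta_{a,p}(\bar x,\bar
z)$, with bound variables renamed. Then $\Delta$ is a closed form exactly when
$\St$ and the axioms of linear order entail the first-order sentence
\[
\fl{Correct}(\Delta)=\bigwedge_a\forall\bar x\Bigl(\Pre_a(\bar x)\to
\St[\Delta_a]\wedge\bigwedge\forall\bar y\,(\varphi\to\psi[\Delta_a])\Bigr).
\]
The inner conjunction ranges over the laws $\varphi\to[a(\bar x)]\psi$ in
$\mathcal E\cup\mathcal I$.

\begin{algorithm}[Finding an implicit static law or a closed form]\label{alg}
The input is an action theory $\Th$. For $n=1,2,\dots$ do the following.
\begin{enumerate}
\item If a legal state $M$ with $n$ objects has no successor for some enabled
ground action, return ``not modular'' and the implicit static law $\chi_M$.
\item If, for some $\Delta$ of length at most $n$, the sentence
$\fl{Correct}(\Delta)$ has a proof of length at most $n$ from $\St$ and the
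axioms of linear order, return ``modular'' and $\Delta$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{algo}
Every answer of Algorithm~\ref{alg} is correct. The algorithm terminates if
$\Th$ is not modular or has a closed form. In particular it terminates whenever
$\St$ is bounded.
\end{theorem}

\begin{proof}
Correctness, and termination on theories that are not modular, follow from
Lemma~\ref{big} and its proof. If $\Th$ has a closed form, step~2 succeeds for
some $n$ by the completeness of first-order logic. The last claim follows from
Theorem~\ref{closed}.
\end{proof}

\section{No implicit inexecutability laws}\label{inexec}

The second postulate reduces to the first. Let $\Th^{\max}$ be $\Th$ with the
additional law $\neg\Imp_a(\bar x)\to\poss{a(\bar x)}\top$ for each action $a$.

\begin{theorem}
$\Th$ satisfies both \textup{\textbf{PS}} and \textup{\textbf{PI}} if and only
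if $\Th^{\max}$ is modular. Hence this is decidable when $\St$ is bounded.
\end{theorem}

\begin{proof}
($\Leftarrow$) Consequences of $\Th$ are consequences of $\Th^{\max}$, so
\textbf{PS} holds. Suppose that $\Th\models\varphi(\bar x)\to[a(\bar x)]\bot$.
Every legal state is a world of a big model of $\Th^{\max}$. Therefore
$\St\models\varphi\to\Imp_a$, which gives \textbf{PI}.

($\Rightarrow$) Suppose that $\Th$ is modular and $\Th^{\max}$ is not. By
Lemma~\ref{big}, some finite legal state $M$ satisfies $\neg\Imp_a(\bar c)$ and
has no successor for $a(\bar c)$. Let $\varphi(\bar x)$ say that some embedding
of $M$ sends $\bar c$ to $\bar x$. Then
$\Th\models\varphi(\bar x)\to[a(\bar x)]\bot$. Consider the model whose only
world is $M$ and whose only transition is a loop for $a(\bar c)$. It satisfies
$\St$ and $\mathcal I$ and refutes this formula. So \textbf{PI} fails.
\end{proof}

\section{Unbounded static laws}\label{unbounded}

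For a fixed modular theory, consider the problem of \emph{computing
ramifications}: given a finite legal state and an enabled ground action, find a
successor. This is a total NP search problem~\cite{MP}. When $\St$ is bounded,
evaluating a closed form solves it in polynomial time. Every unbounded $\St$
behaves quite differently.

\begin{theorem}\label{negative}
Let $\St$ be an unbounded finite set of guarded dependencies.
\begin{enumerate}
\item Modularity of action theories over $\St$ is $\Pi^0_1$-complete, even for
theories with one action.
\item For every total NP search problem there is a modular theory over $\St$
such that the problem reduces to computing ramifications for that theory. The
reduction takes polynomial time and uses advice of polynomial length.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The idea is that universal laws can follow a chain of values of hidden
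functions, and no legal extension of the state can make the chain branch. The
chain then serves as the tape and the clock of a Turing machine.

\section{Related work}\label{related}

The postulates and the big model come from Herzig and Varzinczak~\cite{HV}.
Pirri and Reiter~\cite{PR} proved relative satisfiability for basic action
theories, which corresponds to the implication from a closed form to modularity.
Theorem~\ref{main} determines, within our language, the static laws for which
the converse holds.

Lin and Reiter~\cite{LR} studied the compilation of state constraints into
successor state axioms and preconditions. McIlraith~\cite{McI} obtained a
closed-form solution for a stratified class of ramification constraints. These
works compute an intended, determinate outcome under sufficient conditions. We
ask only for a permitted outcome. In exchange we allow indeterminate effects and
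obtain a condition that is also necessary. Liu, Lutz, Mili\v{c}i\'c and
Wolter~\cite{LLMW} showed that a related requirement on successors is
undecidable for description logic actions with general TBoxes. Classen and
Liu~\cite{CL} show that progression preserves universal theories for several
classes of actions. There the successor state axioms are given.

The existence of a successor is a property expressed in the logic SNP, and some
special cases of our decision problem are satisfiability problems for Datalog.
Satisfiability is decidable when only input relations are negated~\cite{HMSS},
and undecidable under functional dependencies~\cite{AH}. The simulation of a
machine along a functional chain is thus a known idea. Appendix~\ref{appB} shows
that every unbounded $\St$ supplies such a chain.

The use of Ramsey theory to make a solution depend only on types is the method
of canonical functions of Bodirsky, Pinsker and Tsankov~\cite{BPT}. It was
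applied to infinite definable constraint problems in~\cite{KKOT} and to
containment for guarded monotone SNP in~\cite{BPR}. Boundedness is modelled on
the local finiteness of algebraic closure studied by Cherlin, Shelah and
Shi~\cite{CSS}. Expansions by pieces are used there and in~\cite{HN}.

Ramsey theorems of the kind of Lemma~\ref{ramsey} are known for forbidden
homomorphisms~\cite{HN} and for free amalgamation classes with
functions~\cite{EHN}. They do not directly cover laws such as the one on courses
in Example~\ref{examples}, where gluing two states can create new function
values and a homomorphism can collapse a violation. We therefore give a full
proof. It starts from a theorem of Hubi\v{c}ka and Ne\v{s}et\v{r}il and iterates
the partite construction of Ne\v{s}et\v{r}il and R\"odl~\cite{NR}, as
in~\cite{HN,HK}, while keeping track of which points can be kept apart.

\section{Conclusion}

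For universal action laws and guarded dependencies, a single property of the
static laws settles both questions of the introduction. If they are bounded, one
algorithm returns either an implicit static law or successor state axioms that
are correct for every set of objects. If they are unbounded, modularity is
undecidable and some modular theories have no such axioms.

We have not determined the complexity of the decidable cases, and
Algorithm~\ref{alg} is not meant to be practical. Nor have we given a procedure
that decides boundedness itself. Static laws such as transitivity, and laws with
a disjunction of equalities as head, lie outside the dichotomy proved here.

\appendix

\section{Proof of Lemma~\ref{ramsey}}\label{appA}

We use two published theorems.
\begin{itemize}
\item \emph{Hales and Jewett}~\cite{HJ}. For a finite nonempty alphabet
$\Sigma$, a \emph{line} of length $n$ is a word $\ell\in(\Sigma\cup\{*\})^n$
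that contains $*$. Its instances are the words obtained by replacing all stars
by one and the same letter. For every $q$ there is $n$ such that every
$q$-colouring of $\Sigma^n$ is constant on the instances of some line.
\item \emph{Hubi\v{c}ka and Ne\v{s}et\v{r}il}~\cite{HN}, also stated
as~\cite[Theorem~2.1]{EHN}. Let $\hat A,\hat B$ be finite linearly ordered
structures in a language with relations and total functions, and let $q\geq1$.
There is a finite linearly ordered structure $\hat C$ such that, for every
$q$-colouring of the embeddings $\hat A\to\hat C$, some embedding $e\colon\hat
B\to\hat C$ gives the same colour to all $e\circ\iota$, where $\iota$ ranges over
the embeddings $\hat A\to\hat B$.
\end{itemize}

Fix $B$, $t$ and $q$. Choose $\bar u$ of type $t$ in $B$, and put
$A=(B^+|\cl(\bar u),<)$ and $Z=\cl_B(\emptyset)$. By Lemma~\ref{commute}, the
tuples of type $t$ in an ordered legal state $M$ correspond bijectively to the
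embeddings of $A$ into $(M^+,<)$.

\begin{definition}
A \emph{system} is a finite set $C$ with a set of injections $B\to C$, called
\emph{charts}, whose images cover $C$. For any charts $e,e'$ we require that
$X=e^{-1}(e'(B))$ be closed in $B$ and that $e'^{-1}\circ e$ embed $(B^+|X,<)$
into $(B^+,<)$.

A \emph{face} is the image of a closed subset of $B$ under a chart. An
\emph{$A$-copy} is a map $e\circ\iota$, where $e$ is a chart and $\iota$ embeds
$A$ into $(B^+,<)$. The system is \emph{Ramsey} if for every $q$-colouring of
its $A$-copies there is a chart $e$ such that all $e\circ\iota$ have the same
colour.
\end{definition}

By Lemma~\ref{commute}, the preimage of a face under any chart is closed. Hence
intersections of faces are faces. Moreover all charts agree on $Z$, because
$e'^{-1}\circ e$ maps $Z$ onto itself and preserves the order. We say that a set
\emph{lies in a chart} if it is contained in the image of one.

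\begin{lemma}\label{start}
There is a Ramsey system with a linear order that all charts preserve.
\end{lemma}

\begin{proof}
Obtain $\hat B$ from $(B^+,<)$ by dropping the relations of arity $0$ and
adding a total function $\hat f$ for each hidden function $f$. Let $\hat
f(u,\bar y)$ be $f(\bar y)$ if this is defined, and $u$ otherwise. The nonempty
substructures of $\hat B$ are its nonempty closed sets. Let $\hat A$ be the
substructure on $A$. By the proof of Lemma~\ref{commute}, its embeddings into
$\hat B$ are those of $A$ into $(B^+,<)$.

Take $\hat C$ from the theorem of Hubi\v{c}ka and Ne\v{s}et\v{r}il, and group the
embeddings $\hat B\to\hat C$ by their restrictions to $Z$. If two images meet,
they meet in a substructure, so the two embeddings satisfy the requirement on
charts and belong to the same group. If two images in one group are disjoint,
then $Z=\emptyset$ and the requirement holds again. So each group is a system on
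the union of its images, and these unions are disjoint. If none of these systems
were Ramsey, colourings witnessing this would combine to contradict the choice
of $\hat C$.
\end{proof}

A \emph{projection} $\pi\colon C'\to C$ between systems is a map such that
$\pi\circ e$ is a chart whenever $e$ is. It sends faces to faces. Let $X$ be a
face of $C$. Join two points of $C'\setminus\pi^{-1}(X)$ if they lie in a common
chart, and call the connected components of this graph the
\emph{$X$-components}. A set that lies in a chart meets at most one of them. The
face $X$ \emph{splits} $F\subseteq C'$ if $F$ meets at least two. A set that no
face of $C$ splits is \emph{unsplit}.

\begin{lemma}\label{partite}
For every Ramsey system $C$ there are a Ramsey system $C'$ and a projection
$\pi\colon C'\to C$ such that
\begin{quote}
$(*)$ if $F\subseteq C'$ is unsplit, then $\pi$ is injective on $F$ and $\pi(F)$
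lies in a chart.
\end{quote}
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_s$ be the $A$-copies of $C$. We build systems
$P_0,\dots,P_s$, each with a projection $\pi$ to $C$ that satisfies $(*)$, and
put $C'=P_s$.

The system $P_0$ has one chart $d_e$ for each chart $e$ of $C$. These charts
agree on $Z$ and have otherwise disjoint images, and $\pi\circ d_e=e$. A set not
split by the face $e(Z)$ lies in a chart, so $(*)$ holds.

\emph{Construction.} Let $P=P_{k-1}$ and $\alpha=\alpha_k$. Let $\Sigma$ be the
set of $A$-copies $\beta$ of $P$ with $\pi\circ\beta=\alpha$. It is nonempty,
since $P$ contains a copy of $P_0$. Take $n$ from the Hales--Jewett theorem. Each
line $\ell$ of length $n$ defines an injection on $P$, also written $\ell$.
\begin{itemize}
\item If $\pi(v)=\alpha(z)$ with $z\in A$, then $\ell(v)\in P^n$. Its $i$th
coordinate is $v$ if $\ell_i=*$, and $\ell_i(z)$ otherwise.
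\item If $\pi(v)\notin\alpha(A)$, then $\ell(v)$ is a new point $(\ell,v)$.
\end{itemize}
Let $P'=P_k$ be the union of the sets $\ell(P)$. Its charts are the maps
$\ell\circ d$ for charts $d$ of $P$, and $\pi(\ell(v))=\pi(v)$.

\emph{$P'$ is a system.} Consider two charts $\ell\circ d$ and $\ell'\circ d'$.
If $\ell=\ell'$, the requirement is inherited from $P$. Let $\ell\neq\ell'$. The
transition map between the two charts is a restriction of that between their
projections. So we need only show that the intersection of their images projects
onto a face of $C$. Let $Y_i$ be $d(B)$ if $\ell_i=*$, and $\ell_i(A)$ otherwise.
Define $Y_i'$ likewise from $\ell'$ and $d'$. Comparing coordinates shows that
the projection of the intersection is
\[
\alpha(A)\cap\pi(d(B))\cap\pi(d'(B))\cap\bigcap_{i=1}^n\pi(Y_i\cap Y_i'),
\]
which is an intersection of faces.

\emph{$P'$ satisfies $(*)$.} Define partial maps $\rho_i\colon P'\to P$. On
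points over $\alpha(A)$, let $\rho_i$ be the $i$th coordinate. Put
$\rho_i(\ell,v)=v$ when $\ell_i=*$, and leave $\rho_i$ undefined elsewhere. These
maps commute with $\pi$.

We claim that, for every face $X$ of $C$, the map $\rho_i$ sends points in the
same $X$-component to points in the same $X$-component. Cut a connecting path at
the points where $\rho_i$ is defined. A point $(\ell,v)$ lies only in charts of
the form $\ell\circ d$, so each segment can be taken to use charts of a single
line $\ell$. If $\ell_i=*$, then $\rho_i$ inverts $\ell$ and maps the segment to
a path in $P$. Otherwise $\rho_i$ maps both ends into $\ell_i(A)$, which lies in
a chart. This proves the claim. So $\rho_i$ maps unsplit subsets of its domain
to unsplit sets.

Let $F\subseteq P'$ be unsplit. As $\alpha(A)$ does not split $F$, the points of
$F$ that are not over $\alpha(A)$ belong to a single $\ell(P)$. Choose $i$ with
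$\ell_i=*$. Then $\rho_i$ is defined on $F$, and $\pi(F)=\pi(\rho_i(F))$ lies in
a chart by $(*)$ for $P$. Now let $u,u'\in F$ have the same projection. By $(*)$
for $P$, we have $\rho_j(u)=\rho_j(u')$ whenever both are defined. If $u,u'$ lie
over $\alpha(A)$, this holds for all $j$, and $u=u'$. Otherwise both are in
$\ell(P)$, where $\rho_i$ is injective, and again $u=u'$.

\emph{$P_s$ is Ramsey.} In the step above, a word
$(\beta_1,\dots,\beta_n)\in\Sigma^n$ determines the map
$z\mapsto(\beta_1(z),\dots,\beta_n(z))$. If the word is the instance of $\ell$ at
$\beta$, this map is the $A$-copy $\ell\circ\beta$. So for every colouring of
the $A$-copies of $P_k$ there is a line $\ell$ such that all $\ell\circ\beta$
with $\pi\circ\beta=\alpha_k$ have the same colour.

Apply this for $k=s,\dots,1$. We find a copy of $P_0$ in $P_s$ in which the
colour of an $A$-copy depends only on its projection. This defines a colouring
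of the $A$-copies of $C$. If $e$ is a monochromatic chart for it, then the copy
of $d_e$ is a monochromatic chart of $P_s$.
\end{proof}

Repeating this construction makes small subsets behave like parts of legal
states. The next definition makes this precise. It does not involve the order.

\begin{definition}
Let $F$ be a subset of a system. A \emph{realization} of $F$ is a map $g$ from
$F$ to a legal state $N$ such that every chart $e$ has a strong embedding
$e^*\colon B\to N$ with $e^*(b)=g(e(b))$ whenever $e(b)\in F$. The set $F$ is
\emph{sound} if it has a realization and, for every face $Y$ and every $v\in
F\setminus Y$, it has a realization with $g(v)\notin\cl_N(g(F\cap Y))$.
\end{definition}

\begin{lemma}\label{base}
A set that lies in a chart is sound.
\end{lemma}

\begin{proof}
Let $F\subseteq e_0(B)$. Start from $B$. For each chart $e$, use
Lemma~\ref{amalgam} to attach a fresh copy of $B$ along the closed set
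$e_0^{-1}(e(B))$, by means of the transition map. Let $N$ be the result. Then
$g=e_0^{-1}$ is a realization of $F$ in $N$. For a face $Y$ and $v\in F\setminus
Y$, the set $e_0^{-1}(Y)$ is closed in $N$, contains $g(F\cap Y)$ and omits
$g(v)$.
\end{proof}

\begin{lemma}\label{step}
Let $\pi\colon C'\to C$ be a projection satisfying $(*)$. If all subsets of $C$
with at most $n$ points are sound, so are all subsets of $C'$ with at most $n+1$
points.
\end{lemma}

\begin{proof}
Let $F\subseteq C'$ have at most $n+1$ points. To each face $Y$ of $C'$ and each
$v\in F\setminus Y$ we associate a face $X$ of $C$ such that
\begin{equation}\label{sep}
\pi(v)\notin X\text{ and $Y$ does not meet the $X$-component of $v$.}
\end{equation}
If $\pi(v)\notin\pi(Y)$, take $X=\pi(Y)$. Otherwise some $v'\in Y$ has the same
projection as $v$. By $(*)$ some face $X$ splits $\{v,v'\}$, and $Y$ meets only
the $X$-component of $v'$. Note that, by~\eqref{sep},
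\begin{equation}\label{inside}
\text{if $X$ does not split $F$, then }\pi(F\cap Y)\subseteq X.
\end{equation}

\emph{Case 1: $F$ is unsplit.} Then $\pi(F)$ is sound, by $(*)$ and
Lemma~\ref{base}. If $g$ realizes $\pi(F)$, then $g\circ\pi$ realizes $F$. Given
$Y$ and $v$, choose $g$ with $g(\pi v)\notin\cl(g(\pi(F)\cap X))$.
By~\eqref{inside}, the map $g\circ\pi$ is as required.

\emph{Case 2: $F$ is split.} Let $W$ be any face that splits $F$, and let $K$ be
any $W$-component that meets $F$. Put
\[
F_0=F\cap\pi^{-1}(W),\qquad F_1=F\setminus K,\qquad F_2=F_0\cup(F\cap K).
\]
Both $F_1$ and $F_2$ are proper subsets of $F$, so their projections are sound.
Also $F_1\cap F_2=F_0$ and $\pi(F_i)\cap W=\pi(F_0)$.

For $i=1,2$ let $g_i$ be any realization of $\pi(F_i)$, in a state $N_i$. Choose
a chart $e_0$ of $C$ whose image contains $W$, and put $U=e_0^{-1}(\pi(F_0))$.
The strong embedding $e_0^*\colon B\to N_i$ agrees with $g_i\circ e_0$ on $U$ and
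maps $\cl_B(U)$ onto $\cl_{N_i}(g_i(\pi F_0))$. Identify these two copies of
$\cl_B(U)$, keep $N_1$ and $N_2$ otherwise disjoint, and let $N$ be the union
given by Lemma~\ref{amalgam}.

The maps $g_i\circ\pi$ agree on $F_0$ and define $g\colon F\to N$. A chart $e$ of
$C'$ meets at most one $W$-component, so $F\cap e(B)\subseteq F_i$ for some $i$.
The strong embedding $(\pi\circ e)^*$ into $N_i$ then serves as $e^*$. So $g$
realizes $F$.

Now let $Y$ and $v$ be given. If $X$ splits $F$, take $W=X$ and let $K$ be the
component of $v$. Then $F\cap Y\subseteq F_1$ and $v\notin F_1$. If $X$ does not
split $F$, take any $W$ and $K$. Then $F\cap Y$ is contained in some $F_i$,
and~\eqref{inside} applies. In both situations there is $i\in\{1,2\}$ such that
$F\cap Y\subseteq F_i$ and one of the following holds.
\begin{itemize}
\item $v\notin F_i$. Put $j=3-i$. Then $v\in F_j$ and $\pi(v)\notin W$. Choose
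$g_j$ with $g_j(\pi v)\notin\cl(g_j(\pi F_0))$. Then $g(v)$ lies outside $N_i$,
which is closed in $N$ and contains $g(F\cap Y)$.
\item $v\in F_i$ and $\pi(F\cap Y)\subseteq X$. Choose $g_i$ with $g_i(\pi
v)\notin\cl(g_i(\pi(F_i)\cap X))$. Closures of subsets of $N_i$ are the same in
$N_i$ and in $N$.
\end{itemize}
Either way $g(v)\notin\cl_N(g(F\cap Y))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ramsey}]
Let $k\geq1$ bound the number of variables of a static law. Start from
Lemma~\ref{start} and apply Lemma~\ref{partite} $k$ times. We obtain a Ramsey
system $C$ in which all sets of at most $k$ points are sound, by
Lemmas~\ref{base} and~\ref{step}. Order $C$ according to its projection to the
first system, breaking ties arbitrarily. Interpret each fluent by the union of
its images under the charts, and fluents of arity $0$ as in $B$. By the
definition of a system, the charts are order-preserving embeddings of states.

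Let $h$ be a match in $C$ of a subset of a body, let $F$ be its set of values,
and let $g$ realize $F$ in $N$. Each condition is guarded, so its values lie in
a chart $e$. It holds in $B$ under $e^{-1}\circ h$, and hence in $N$ under
$e^*\circ e^{-1}\circ h=g\circ h$. Thus $g\circ h$ is a match in the legal state
$N$. This has three consequences.

First, the laws with head $\bot$ hold in $C$.

Second, suppose that $h$ matches the body of a law with head $x=y$ and that
$h(x)\neq h(y)$. Choose a chart $e$ with $h(x)\in e(B)$. If $h(y)\in e(B)$, every
realization keeps the two points distinct, because $e^*$ is injective. If not,
some realization does, by soundness for the face $e(B)$. This contradicts the
legality of $N$. So $C$ is legal.

Third, if a piece holds of $e(\bar b)$ in $C$, then it holds of $e^*(\bar b)$ in
such a state $N$, and so of $\bar b$ in $B$. The converse holds because pieces
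are existential. So the charts are strong embeddings.

A colouring of the tuples of type $t$ in $C$ induces a colouring of the
$A$-copies, and a monochromatic chart is the required embedding.
\end{proof}

\section{Proof of Theorem~\ref{negative}}\label{appB}

Since $\St$ is unbounded, there is $r\geq1$ such that sets of $r$ objects have
arbitrarily large closures in legal states. Let $f_1,\dots,f_s$ be the hidden
functions, padded with dummy arguments to a common arity $m\geq1$. In legal
states, $f_j(\bar y)=z$ is expressed by a formula $\exists\bar
w\,\vartheta_j(\bar y,z,\bar w)$ with $\vartheta_j$ quantifier-free.

Introduce new fluents $D_1,\dots,D_s$ of arity $m+1$, and new unary fluents
$\fl{Bit}$ and $\fl{End}$. These and the fluents of $\St$ are the \emph{inputs}.

Given a legal state and distinct objects $\bar c=c_1,\dots,c_r$, define a finite
or infinite sequence $v_1,v_2,\dots$, called the \emph{list}. It starts with
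$\bar c$. Suppose that $v_1,\dots,v_i$ are defined and $i\geq r$. Order the pairs
$(\bar y,j)\in\{v_1,\dots,v_i\}^m\times\{1,\dots,s\}$ lexicographically, using
positions in the list. Take the first pair with $D_j(v_i,\bar y)$. If there is
one, and $f_j(\bar y)$ is defined and differs from $v_1,\dots,v_i$, put
$v_{i+1}=f_j(\bar y)$. Otherwise the list ends.

\begin{lemma}\label{long}
For every $n\geq r$ there are a legal state with $O(n)$ objects and a tuple
$\bar c$ whose list has length $n$.
\end{lemma}

\begin{proof}
Take a legal state in which $r$ distinct objects $\bar c$ generate at least $n$
objects. Extend $\bar c$ to distinct objects $v_1,\dots,v_n$, each new one being
the value of some $f_j$ at earlier ones. Keep only these objects and witnesses
$\bar w$ for these $n-r$ equations. Let $D_j(v_i,\bar y)$ hold just for the pair
used to obtain $v_{i+1}$.
\end{proof}

\subsection*{Rules for the list}

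Consider the following rules. The fluents in their heads are new, and we call
them \emph{working fluents}. The objects $\bar c$ are parameters.
\begin{enumerate}
\item $\fl{Next}(c_i,c_{i+1})$ for $i<r$, and $\fl{Late}(c_r)$.
\item $\fl{Late}(u)\wedge\fl{Next}(u,v)\to\fl{Late}(v)$.
\item $\fl{Late}(v)\to\fl{Scan}_1(v,c_1,\dots,c_1)$.
\item $\fl{Scan}_j(v,\bar y)\wedge\neg D_j(v,\bar y)\to\fl{Scan}_{j+1}(v,\bar y)$
for $j<s$.
\item For $1\leq k\leq m$, with $\bar y=(y_1,\dots,y_{k-1},u,v,\dots,v)$ and
$\bar y'=(y_1,\dots,y_{k-1},u',c_1,\dots,c_1)$:
\[
\fl{Scan}_s(v,\bar y)\wedge\neg D_s(v,\bar y)\wedge u\neq v\wedge
\fl{Next}(u,u')\to\fl{Scan}_1(v,\bar y').
\]
\item $\fl{Scan}_j(v,\bar y)\wedge D_j(v,\bar y)\wedge
\vartheta_j(\bar y,z,\bar w)\wedge z\neq c_1\to\fl{New}(v,z,c_1)$.
\item $\fl{New}(v,z,u)\wedge u\neq v\wedge\fl{Next}(u,u')\wedge z\neq u'\to
\fl{New}(v,z,u')$.
\item $\fl{New}(v,z,v)\to\fl{Next}(v,z)$.
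\end{enumerate}
Working fluents occur only positively in the bodies, so for given inputs there
is a least solution.

\begin{lemma}\label{least}
Over a legal state, $\fl{Next}$ in the least solution consists of the
consecutive pairs of the list.
\end{lemma}

\begin{proof}
Interpret $\fl{Next}$ in this way. For $i\geq r$, let
\begin{itemize}
\item $\fl{Late}(v_i)$ hold;
\item $\fl{Scan}_j(v_i,\bar y)$ hold if $\bar y\in\{v_1,\dots,v_i\}^m$ and no
pair $(\bar y',j')$ before $(\bar y,j)$ satisfies $D_{j'}(v_i,\bar y')$;
\item $\fl{New}(v_i,z,v_k)$ hold if $k\leq i$, the first pair with
$D_j(v_i,\bar y)$ has $f_j(\bar y)=z$, and $z\notin\{v_1,\dots,v_k\}$.
\end{itemize}
Let nothing else hold. This is a solution. Rules 4 and 5 pass to the next pair
in the lexicographic order, and rule 8 holds because $f_j$ has at most one value
at $\bar y$.

Conversely, all these facts are derivable, by induction on $i$. Once
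$\fl{Next}$ has been derived up to $v_i$, rules 1--5 run through the pairs up to
the first marked one. Rules 6--8 then compare its value with $v_1,\dots,v_i$ and
append it if it is new.
\end{proof}

\subsection*{Rules for a machine}

Add a unary fluent $G$. Let $\mathcal M$ be a deterministic Turing machine with a
one-way infinite tape, which never moves off its left end and repeats its
configuration after halting. Initially each cell holds a triple of bits. We
regard the truth values of $\fl{Bit}(v_k)$, $\fl{End}(v_k)$ and $G(v_k)$ as the
initial contents of cell $k$.

As usual, write a configuration as a sequence of symbols, one of which also
carries the control state. The next symbol in a cell is a function $\delta$ of
the symbols in that cell and its neighbours. Introduce a binary working fluent
$\fl{Cell}_\sigma$ for each symbol $\sigma$, and add the following rules.
\begin{enumerate}
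\setcounter{enumi}{8}
\item Rules that read the three bits of $v$ and derive $\fl{Cell}_\sigma(c_1,v)$
for the corresponding initial symbol $\sigma$. They apply to $v=c_1$, where
$\sigma$ carries the initial state, and to every $v$ with $\fl{Next}(u,v)$, where
it carries no state.
\item The rules
\begin{multline*}
\fl{Next}(z,z')\wedge\fl{Next}(u,v)\wedge\fl{Next}(v,w)\wedge{}\\
\fl{Cell}_\rho(z,u)\wedge\fl{Cell}_\sigma(z,v)\wedge\fl{Cell}_\tau(z,w)
\to\fl{Cell}_{\delta(\rho,\sigma,\tau)}(z',v),
\end{multline*}
and their versions without $u$ for $v=c_1$.
\item $\fl{Cell}_\sigma(z,v)\to\bot$ whenever $\sigma$ carries the rejecting
state.
\end{enumerate}
Fix the inputs and $G$, and take any infinite tape that starts with the triples
of the list. By Lemma~\ref{least} and induction on $i$, the least solution of
rules 1--10 has two properties.
\begin{enumerate}
\item[(a)] If it contains $\fl{Cell}_\sigma(v_i,v_k)$, then cell $k$ holds
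$\sigma$ after $i-1$ steps on this tape. All its $\fl{Cell}$ facts concern
members of the list.
\item[(b)] If the list has length $n$, it contains the fact that describes cell
$k$ after $i-1$ steps whenever $i+k\leq n+1$.
\end{enumerate}

Let $\Th_{\mathcal M}$ be the following theory over $\St$. It has one action
$a(\bar x)$ of arity $r$, with an executability law whose antecedent says that
the parameters are pairwise distinct. Frame axioms keep all inputs unchanged.
For each of the rules 1--11, with $\bar x$ in place of $\bar c$, there is an
effect law saying that the rule holds after $a(\bar x)$.

Since $\St$ mentions only inputs, a successor amounts to a choice of $G$ and a
solution of all the rules. By (a), a choice of $G$ extends to a successor if
$\mathcal M$ does not reject some tape that starts with the triples of the list.
By (b), it does not extend to one if $\mathcal M$ rejects such a tape within $T$
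steps and the list is finite of length at least $2T+1$.

\begin{proof}[Proof of Theorem~\ref{negative}]
1. Modularity is in $\Pi^0_1$ by Lemma~\ref{big}. Given a Turing machine, let
$\mathcal M$ treat all initial triples as blanks, simulate that machine, and
reject if it halts. If it never halts, every legal state has a successor for
every enabled action, and $\Th_{\mathcal M}$ is modular. If it halts, then
Lemma~\ref{long} gives a finite legal state with an enabled action and no
successor, and $\Th_{\mathcal M}$ is not modular.

2. Let $R$ be a polynomial-time relation and $p$ a polynomial such that every
binary word $x$ has some $y\in\{0,1\}^{p(|x|)}$ with $R(x,y)$. Let $\mathcal M$
read $x$ from the $\fl{Bit}$ values before the first cell marked $\fl{End}$,
running forever if there is no such cell. It then reads $y$ from the $G$ values
of the first $p(|x|)$ cells, and rejects exactly when $R(x,y)$ fails. Let the
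polynomial $T(|x|)$ bound its running time, with $T(|x|)>|x|+p(|x|)+r$.

For any legal state and enabled action, extend the $\fl{Bit}$ and $\fl{End}$
values of the list to an infinite tape. If this tape determines a word $x$,
write a solution $y$ on its third track. Otherwise write anything. Let $G$ agree
with that track on the list. The machine does not reject this tape, so a
successor exists. Hence $\Th_{\mathcal M}$ is modular.

As advice for inputs of length $n$, take a state from Lemma~\ref{long} with a
list of length $2T(n)+1$, together with that list. Given $x$, write it on the
list using $\fl{Bit}$ and $\fl{End}$. In every successor, the first $p(n)$ values
of $G$ along the list form a word $y$ with $R(x,y)$, since otherwise $\mathcal M$
would reject within $T(n)$ steps.
\end{proof}

\end{document}
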